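# A short convergence proof for a self-adaptive method for boundedly Lipschitz continuous and strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:C\to\mathcal H$ be strongly monotone and Lipschitz continuous on bounded sets. He, Liu and Gibali proved that their self-adaptive projection algorithm converges strongly to the unique solution of the variational inequality $VI(C,F)$. In this paper we give a shorter proof for the same algorithm under the same assumptions. We show that, after the initial step, the distances between consecutive iterates contract, with no error term caused by the change of step size. Convergence then follows from a geometric series. The proof uses only elementary properties of the metric projection, and it establishes the existence of the solution along the way. It also yields an R-linear rate and a sharper a posteriori error estimate.

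**MSC:** 47J20; 65K15; 90C33

**Keywords:** Variational inequalities; Self-adaptive step sizes; Strong monotonicity; Bounded Lipschitz continuity; Linear convergence

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subseteq\mathcal H$ and an operator $F:C\to\mathcal H$. A point $x^*\in C$ solves the variational inequality $VI(C,F)$ if

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

The problem goes back to Fichera [3] and Stampacchia [12]; see [2] for its theory and applications. For every $\lambda>0$, condition (1.1) is equivalent to

$$x^*=P_C(x^*-\lambda Fx^*),\tag{1.2}$$

where $P_C$ is the metric projection onto $C$. The gradient projection method (GPM) iterates the right-hand side of (1.2). When $F$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, the choice $\lambda=\eta/L^2$ gives a contraction with constant $\sqrt{1-\eta^2/L^2}$. This choice is unavailable if $\eta$ and $L$ are unknown, or if $F$ is Lipschitz continuous only on bounded sets.

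He and Xu [6] proved existence and uniqueness of the solution for strongly monotone, boundedly Lipschitz continuous operators, and Yang and He [14] gave relaxed and self-adaptive schemes for this class. He, Liu and Gibali [5] then proposed the GPM with step sizes $\mu_n=\eta_n/L_n^2$, where $\eta_n$ and $L_n$ are computed from the iterates. For other adaptive methods, which treat monotone and locally Lipschitz continuous operators in finite dimensions, see Malitsky [8] and Ou et al. [11].

The main result of [5], Theorem 3.3 there, is the strong convergence of their algorithm. Its proof first bounds the iterates and then derives a perturbed recursion

$$\|x_{n+1}-x_n\|\le\Big(1-\frac{\eta^2}{2L_B^2}\Big)\|x_n-x_{n-1}\|+(\mu_{n-1}-\mu_n)M,\tag{1.3}$$

where $L_B$ is a Lipschitz constant of $F$ on the closed convex hull of the iterates and $M=\sup_n\|Fx_n\|$. The perturbations are shown to be summable, a lemma of Xu [13] gives $\|x_{n+1}-x_n\|\to0$, and a further summation of (1.3) gives the Cauchy property. Existence and uniqueness are quoted from [6]. We know of no other proof of this theorem.

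Our aim is to remove the perturbation, and with it all the steps needed to control it. We prove that

$$\|x_{n+1}-x_n\|\le\sqrt{1-\eta_n^2/L_n^2}\,\|x_n-x_{n-1}\|,\quad n\ge2.\tag{1.4}$$

A single one-line inequality gives both (1.4) and the boundedness of the iterates, and the argument ends as the proof of Banach's fixed point theorem does. No result of [5], [6] or [13] is used. Since (1.4) is stronger than (1.3), we also obtain a linear rate, which is not stated in [5].

Two ingredients come from earlier work. The boundedness argument is that of [5], in condensed form. The device of comparing consecutive iterates through the ratio of their step sizes is known for proximal gradient methods in convex minimization; see Malitsky and Mishchenko [9], Latafat et al. [7, Lemma 2.1] and Oikonomidis et al. [10, Lemma 3.1]. What we add is that the rule of [5] always keeps this ratio in the interval $[\eta_n^2/L_n^2,1]$, and that every ratio in this interval gives the contraction (1.4).

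Section 2 contains the definitions and two elementary lemmas. In Sect. 3 we recall the algorithm, prove its convergence and derive the error estimates. Section 4 gives two examples showing that (1.4) is sharp, and Sect. 5 concludes.

## 2 Preliminaries

The projection $P_C:\mathcal H\to C$ has two standard properties (see [1, Chaps. 3 and 4] or [4, Sect. 3]). It is nonexpansive,

$$\|P_Cx-P_Cy\|\le\|x-y\|,\quad\forall x,y\in\mathcal H,\tag{2.1}$$

and for $z\in\mathcal H$ and $p\in C$,

$$p=P_Cz\iff\langle z-p,y-p\rangle\le0,\quad\forall y\in C.\tag{2.2}$$

Taking $z=x^*-\lambda Fx^*$ and $p=x^*$ in (2.2) gives the equivalence of (1.1) and (1.2). The following consequence is also classical.

**Lemma 2.1** *If $p=P_Cz$ and $t\ge0$, then $p=P_C(p+t(z-p))$.*

*Proof* Multiply the inequality in (2.2) by $t$. □

**Lemma 2.2** *Let $u,v\in\mathcal H$ and $0\le\theta\le t\le1$. If $\langle u,v\rangle\ge\theta\|u\|^2$ and $\|v\|^2\le\theta\|u\|^2$, then $\|tu-v\|\le\sqrt{1-\theta}\,\|u\|$.*

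*Proof* Expanding the square gives $\|tu-v\|^2\le(t^2-2t\theta+\theta)\|u\|^2$. The coefficient is increasing in $t$ on $[\theta,1]$ and equals $1-\theta$ at $t=1$. □

**Definition 2.3** An operator $F:C\to\mathcal H$ is *$\eta$-strongly monotone*, where $\eta>0$, if

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in C.$$

It is *boundedly Lipschitz continuous* if every bounded set $B\subseteq C$ admits a constant $L_B>0$ with $\|Fx-Fy\|\le L_B\|x-y\|$ for all $x,y\in B$. Such an operator is in particular continuous.

## 3 The self-adaptive iterative algorithm

In this section $F:C\to\mathcal H$ is $\eta$-strongly monotone and boundedly Lipschitz continuous. For distinct $x,y\in C$, write

$$a(x,y)=\frac{\langle Fx-Fy,x-y\rangle}{\|x-y\|^2},\qquad b(x,y)=\frac{\|Fx-Fy\|}{\|x-y\|}.$$

In this notation, Algorithm 3.1 of [5] reads as follows.

**Algorithm 3.1** (He, Liu and Gibali [5])

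*Step 1.* Take any $x_0\in C$ and let $x_1=P_C(x_0-Fx_0)$. Stop if $x_1=x_0$. Otherwise put $\eta_0=a(x_1,x_0)$, $L_0=b(x_1,x_0)$ and $n=1$.

*Step 2.* With $y$ ranging over $\{x_0,x_{n-1}\}\setminus\{x_n\}$, put

$$\eta_n=\min\Big\{\eta_{n-1},\min_y a(x_n,y)\Big\},\qquad L_n=\max\Big\{L_{n-1},\max_y b(x_n,y)\Big\},\qquad\mu_n=\frac{\eta_n}{L_n^2}.$$

*Step 3.* Let

$$x_{n+1}=P_C(x_n-\mu_nFx_n).\tag{3.1}$$

Stop if $x_{n+1}=x_n$. Otherwise increase $n$ by one and go to Step 2.

*Remark 3.2* Two facts can be read off from Step 2.

(1) The sequence $\{\eta_n\}$ is nonincreasing, $\{L_n\}$ is nondecreasing, and $\eta\le\eta_n\le\eta_0\le L_0\le L_n$. Hence $\{\mu_n\}$ is positive and nonincreasing, and

$$\theta_n:=\eta_n^2/L_n^2=\mu_n\eta_n=\mu_n^2L_n^2\in(0,1].$$

(2) For $y\in\{x_0,x_{n-1}\}$, the vectors $u=x_n-y$ and $v=\mu_n(Fx_n-Fy)$ satisfy $\langle u,v\rangle\ge\mu_n\eta_n\|u\|^2$ and $\|v\|^2\le\mu_n^2L_n^2\|u\|^2$. So Lemma 2.2 gives

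$$\|t(x_n-y)-\mu_n(Fx_n-Fy)\|\le\sqrt{1-\theta_n}\,\|x_n-y\|,\quad\forall t\in[\theta_n,1].\tag{3.2}$$

We can now prove the main theorem of [5].

**Theorem 3.3** *Let $F:C\to\mathcal H$ be strongly monotone and boundedly Lipschitz continuous. Then $VI(C,F)$ has a unique solution $x^*$. For every $x_0\in C$, Algorithm 3.1 either stops at $x^*$ or generates a sequence converging strongly to $x^*$.*

*Proof* If $x^*$ and $y^*$ are solutions, adding their inequalities (1.1) gives $\eta\|x^*-y^*\|^2\le\langle Fx^*-Fy^*,x^*-y^*\rangle\le0$, so there is at most one. If the algorithm stops, its last iterate is a solution by (1.2). Suppose that it does not stop.

First, we bound the iterates. Put $R=\max\{\|x_1-x_0\|,2\|Fx_0\|/\eta\}$, so that $\mu_n\|Fx_0\|=\theta_n\|Fx_0\|/\eta_n\le\theta_nR/2$. We use $x_0=P_Cx_0$ and (2.1), then (3.2) with $y=x_0$ and $t=1$. Since $\sqrt{1-\theta_n}\le1-\theta_n/2$, we get for $n\ge1$

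$$\begin{aligned}\|x_{n+1}-x_0\|&\le\|x_n-x_0-\mu_n(Fx_n-Fx_0)\|+\mu_n\|Fx_0\|\\&\le\Big(1-\frac{\theta_n}{2}\Big)\|x_n-x_0\|+\frac{\theta_n}{2}R.\end{aligned}$$

By induction, $\|x_n-x_0\|\le R$ for all $n$. If $B\subseteq C$ is any bounded set containing the iterates, then $L_n\le L_B$, and therefore

$$\sqrt{1-\theta_n}\le q:=\sqrt{1-\eta^2/L_B^2}<1,\qquad\mu_n\downarrow\mu^*\ge\eta/L_B^2>0.$$

Second, we show that the steps contract. Let $n\ge2$ and $t=\mu_n/\mu_{n-1}$. Then

$$\theta_n\le\mu_n\eta_{n-1}=t\theta_{n-1}\le t\le1.$$

Lemma 2.1, applied to $x_n=P_C(x_{n-1}-\mu_{n-1}Fx_{n-1})$, gives

$$x_n=P_C\big(x_n-t(x_n-x_{n-1})-\mu_nFx_{n-1}\big).$$

Subtracting this from (3.1), and using (2.1) and then (3.2) with $y=x_{n-1}$, we obtain

$$\|x_{n+1}-x_n\|\le\|t(x_n-x_{n-1})-\mu_n(Fx_n-Fx_{n-1})\|\le\sqrt{1-\theta_n}\,\|x_n-x_{n-1}\|.\tag{3.3}$$

Finally, the factor in (3.3) is at most $q<1$, so $\sum_n\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges strongly to some $x^*\in C$. Passing to the limit in (3.1) gives $x^*=P_C(x^*-\mu^*Fx^*)$. As $\mu^*>0$, the point $x^*$ solves $VI(C,F)$ by (1.2). □

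The rate of convergence needs no further work.

**Theorem 3.4** *Let $F:C\to\mathcal H$ be $\eta$-strongly monotone and boundedly Lipschitz continuous, and suppose that Algorithm 3.1 does not stop. Let $B\subseteq C$ be a bounded set containing its iterates, and put $q=\sqrt{1-\eta^2/L_B^2}$. Then*

$$\|x_n-x^*\|\le\frac{q}{1-q}\|x_n-x_{n-1}\|\le\frac{q^{\,n-1}}{1-q}\|x_2-x_1\|,\quad\forall n\ge2.\tag{3.4}$$

*Proof* By (3.3),

$$\|x_n-x^*\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|\le(q+q^2+\cdots)\|x_n-x_{n-1}\|,$$

and $\|x_n-x_{n-1}\|\le q^{n-2}\|x_2-x_1\|$. □

*Remark 3.5* Take for $B$ the closed convex hull of the iterates. Since $q\le1-\eta^2/(2L_B^2)$, the first inequality in (3.4) implies

$$\|x_n-x^*\|\le\frac{2L_B^2}{\eta^2}\Big(1-\frac{\eta^2}{2L_B^2}\Big)\|x_n-x_{n-1}\|,\quad\forall n\ge2.$$

This is the a posteriori estimate of [5, Theorem 3.4] with its nonnegative term $2L_B^2\eta^{-2}(\mu_{n-1}-\mu^*)M$ removed.

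For a globally Lipschitz continuous operator we may take $L_B=L$, which gives the following result.

**Corollary 3.6** *If $F:C\to\mathcal H$ is $\eta$-strongly monotone and $L$-Lipschitz continuous, and Algorithm 3.1 does not stop, then (3.4) holds with $q=\sqrt{1-\eta^2/L^2}$.*

Thus the algorithm, which uses neither $\eta$ nor $L$, has the same guaranteed factor as the GPM with $\lambda=\eta/L^2$.

## 4 Numerical examples

Both examples are evaluated in closed form.

*Example 1* Let $0<\eta<L$, $\beta=\sqrt{L^2-\eta^2}$ and $C=\mathcal H=\mathbb R^2$, and define

$$F(r,s)=(\eta r+\beta s,\,-\beta r+\eta s)^\top.$$

This linear operator satisfies $\langle Fu,u\rangle=\eta\|u\|^2$ and $\|Fu\|=L\|u\|$. Hence $x^*=0$, $\eta_n=\eta$, $L_n=L$ and $\mu_n=\eta/L^2$. If $x_0\ne0$, then $x_1\ne0$ because $F$ has no real eigenvalue, and for $n\ge1$

$$\|x_{n+1}\|=\sqrt{1-\eta^2/L^2}\,\|x_n\|,\qquad\|x_{n+1}-x_n\|=\frac{\eta}{L}\|x_n\|.$$

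So (1.4) is an equality for all $n\ge2$, and the linear rate in Corollary 3.6 cannot be improved.

*Example 2* In Example 1 take $\eta=\beta=\frac14$ and $x_0=(1,0)^\top$. Then $\mu_n=2$ and

$$x_1=\big(\tfrac34,\tfrac14\big)^\top,\qquad x_2=\big(\tfrac14,\tfrac12\big)^\top,\qquad x_3=\big(-\tfrac18,\tfrac38\big)^\top.$$

The values of $\|x_{n+1}-x_n\|^2$ for $n=0,1,2$ are $\frac18$, $\frac5{16}$ and $\frac5{32}$. Hence (1.4) can fail for $n=1$. The reason is that $x_1$ is computed with step size $1$ and not by the adaptive rule.

## 5 Conclusions

For a strongly monotone and boundedly Lipschitz continuous operator on a nonempty closed convex subset of a real Hilbert space, the convergence of the algorithm of He, Liu and Gibali follows from two applications of inequality (3.2). With $y=x_0$ it bounds the iterates, and with $y=x_{n-1}$ it shows that the steps contract. The same argument gives the existence of the solution, R-linear convergence, and an error estimate of the form familiar from Banach's fixed point theorem.
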